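# Assume-Guarantee Synthesis with Local Variables: A Decidability Dichotomy for Two Processes with Public Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Specifications of concurrent programs are often assembled from properties of single processes. We determine which Boolean combinations of such local ω-regular properties have a decidable synthesis problem, for two finite-state processes that have local variables and both observe all communication. Synthesis is undecidable already for GR(1) formulas with one local assumption and one local guarantee per process, even if the processes share nothing but an input. In general, view the combination as a truth table whose rows belong to one process and whose columns belong to the other. Synthesis is decidable exactly if the rows that are not entirely true are pairwise equal or disjoint, or the same holds for the columns. Finite-state solutions then suffice. We derive a corresponding classification for assume-guarantee synthesis. Both classifications carry over to interleaved programs with private inputs, provided that a shared variable records which process moved last.

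## 1 Introduction

Assume-guarantee synthesis (AGS) constructs processes that satisfy their specifications together and that tolerate changes to one another [5]. Bloem, Chatterjee, Jacobs and Könighofer [3] extended AGS to processes with local variables. Since the general problem is undecidable, they search for solutions with increasing amounts of memory. They leave open which restrictions make the problem decidable.

The classical criterion does not help. Two processes with private inputs form an information fork, and synthesis from global specifications is then undecidable [7, 19]. The proofs, however, use specifications that compare the private data of the two processes step by step. Many specifications do nothing of the kind. They list assumptions and guarantees about each process separately, and join them by Boolean connectives. For *conjunctions* of local properties, more architectures are known to be decidable [8, 12]. But assumptions and guarantees are normally joined by an implication.

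We settle the problem for all Boolean combinations and two processes. We assume that communication is *public*: both processes see the same sequence of shared values.

**Undecidability.** Locality does not suffice. Synthesis is undecidable for

$$(\Box\Diamond a_1\wedge\Box\Diamond a_2)\rightarrow(\Box\Diamond g_1\wedge\Box\Diamond g_2), \tag{1}$$

where $a_i$ and $g_i$ are predicates on the state of process $i$. This holds for finite-state and for arbitrary strategies, and without any communication between the processes. Hence no method for these specifications, whether based on contracts or on memory bounds, can be sound, complete and terminating.

**Classification.** We give a simple condition on the truth table of a combination that characterizes decidability (Theorem 1). The algorithm works for any number of processes. In particular, it handles every Boolean combination in which at most one process contributes more than one property. It rests on a lemma showing that a process can forget almost all of its private past.

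**Consequences for AGS.** We classify AGS for specifications that consist of a global invariant, a local requirement per process, and a common Boolean combination (Theorem 4). We then transfer both classifications to the interleaving model of [3], for programs with private inputs and visible context switches (Theorem 5). For such programs, AGS with global invariants and local LTL requirements is decidable without a bound on memory.

## 2 Motivating Example

**Sketch.** Two processes guard a resource by means of shared variables. Each serves its own user, whose inputs $\mathtt{req}_i$ and $\mathtt{done}_i$ are hidden from the other process. The local variable $\mathtt{cr}_i$ says that user $i$ holds the resource.

**Specification.** We require mutual exclusion, $\Box\neg(\mathtt{cr}_1\wedge\mathtt{cr}_2)$, and starvation freedom, $G_i=\Box(\mathtt{req}_i\rightarrow\Diamond\,\mathtt{cr}_i)$. This is an invariant together with one local property per process. With public communication, specifications of this shape are decidable.

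**Adding assumptions.** Suppose that the resource cannot be taken away before its user is done. Then $G_1$ is achievable only under an assumption on the other user, such as $A_2=\Box(\mathtt{cr}_2\rightarrow\Diamond\,\mathtt{done}_2)$. The requirement becomes $(A_1\wedge A_2)\rightarrow(G_1\wedge G_2)$. This instance is easy to solve by hand, but its shape is undecidable. The difficulty is that each process may be excused by something that it cannot see and that is settled only in the limit.

## 3 Definitions

**Processes.** Fix a finite alphabet $\Sigma$ of *public letters*. A process $P_i=(Q_i,q_i^0,C_i,\Delta_i)$ has finite sets of states $Q_i$ and controls $C_i$, an initial state, and transitions $\Delta_i\subseteq Q_i\times C_i\times\Sigma\times Q_i$.

Processes $P_1,\dots,P_n$ run in rounds. First each picks a control $c_i$. Then the environment picks a letter $a$ and states $q_i'$ with $(q_i,c_i,a,q_i')\in\Delta_i$ for all $i$. Process $P_i$ observes $a$ and $q_i'$.

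States model local variables, and non-determinism models private inputs. Letters model common inputs and shared variables, which a process writes by restricting the possible letters. The processes are *non-communicating* if each of them allows every letter in every state and under every control.

**Strategies, executions.** A strategy is a function $\sigma_i:(\Sigma\times Q_i)^*\to C_i$. It is *finite-state* if a finite automaton computes it. A word $(a_1,q^1)(a_2,q^2)\cdots$ *follows* $\sigma_i$ if, starting from $q_i^0$, each step is a transition under the control that $\sigma_i$ assigns to the preceding prefix. Such a word is a *$\sigma_i$-history* if it is finite and a *$\sigma_i$-trace* if it is infinite. It runs *along* the public word $a_1a_2\cdots$.

An *execution* is a tuple of traces, one per process, along the same public word. A *finite execution* is such a tuple of histories. We will often use that traces along the same public word can be combined freely.

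**Types.** A *type function* for $P_i$ is a map $\tau_i:(\Sigma\times Q_i)^\omega\to T_i$ into a finite set, whose preimages are ω-regular and given by automata. For example, $\tau_i$ may list the truth values of some LTL formulas about $P_i$. A Boolean combination of local properties is then a relation $R\subseteq T_1\times\dots\times T_n$.

**Co-synthesis.** An instance of $\mathrm{Synth}(R)$ consists of processes, type functions, and an invariant $I\subseteq Q_1\times\dots\times Q_n$. A *solution* is a tuple of strategies such that

- every finite execution ends in $I$, and
- every execution $(\pi_1,\dots,\pi_n)$ satisfies $(\tau_1(\pi_1),\dots,\tau_n(\pi_n))\in R$.

The problem asks whether a solution exists.

**Flatness.** An *$i$-line* of $R$ is a set $\{t\in T_i : (t_1,\dots,t_{i-1},t,t_{i+1},\dots,t_n)\in R\}$, for fixed values of the other coordinates. It is *full* if it equals $T_i$. Coordinate $i$ is *flat* if any two non-full $i$-lines are equal or disjoint. For $n=2$, we call $\{t:(s,t)\in R\}$ the *row* of $s$ and $\{s:(s,t)\in R\}$ the *column* of $t$.

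## 4 Decidability of Co-Synthesis

Our main result is the following.

**Theorem 1.** *Let $R\subseteq T_1\times T_2$.*

1. *If $R$ has a flat coordinate, then $\mathrm{Synth}(R)$ is decidable, and a finite-state solution can be computed whenever a solution exists.*
2. *Otherwise $\mathrm{Synth}(R)$ is undecidable, and so is the existence of a finite-state solution. This holds even for non-communicating processes and the trivial invariant.*

Table 1 lists some cases. Each symbol with index $i$ ranges over the ω-regular properties of $P_i$.

| Combination | Synthesis |
|---|---|
| $\varphi_1\vee\varphi_2$ | decidable |
| $(A_1\to G_1)\wedge(A_2\to G_2)$ | decidable |
| $A_1\to(G_1\wedge G_2)$ | decidable |
| $(A_1\wedge A_2)\to G_1$ | decidable |
| $\psi_1\wedge\psi_2\wedge(\varphi_1\leftrightarrow\varphi_2)$ | decidable |
| $\psi_1\wedge\psi_2\wedge(\varphi_1\vee\varphi_2)$ | undecidable |
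| $(A_2\to G_1)\wedge(A_1\to G_2)$ | undecidable |
| $(A_1\wedge A_2)\to(G_1\wedge G_2)$ | undecidable |

*Table 1. Some instances of Theorem 1.*

The two items follow from Theorems 2 and 3 below.

### 4.1 An Algorithm for Flat Relations

A *table* for a process with memory $[m]=\{1,\dots,m\}$ consists of a control function $Q\times[m]\to C$ and an update function $Q\times[m]\times\Sigma\times Q\to[m]$. A strategy is *$m$-narrow* if it can be executed with this memory, using in each round a table that depends only on the public word read so far. This dependence may be arbitrary. Thus only the private part of the memory is bounded.

**Lemma 1 (Forgetting).** *Given a process and a type function $\kappa$, one can compute $m$ such that for every strategy $\sigma$ there is an $m$-narrow strategy $\sigma'$ with the following properties.*

- *(a) For every $u\in\Sigma^*$, each state that $\sigma'$ reaches along $u$ is reached by $\sigma$ along $u$.*
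- *(b) For every $w\in\Sigma^\omega$, if $\sigma'$ has a trace along $w$, then so has $\sigma$. If all $\sigma$-traces along $w$ have type $v$, then so do all $\sigma'$-traces along $w$.*

*Proof.* By determinization, there is a deterministic automaton with state set $S$ and a map $\hat\kappa$ on subsets of $S$ such that $\kappa(\pi)=\hat\kappa(\mathrm{Inf}(\pi))$. Here $\mathrm{Inf}(\pi)$ is the set of states visited infinitely often on $\pi$.

*A public reference type.* For $Z\subseteq S$, define *$Z$-breakpoints* recursively. The empty word is one. A nonempty $u\in\Sigma^*$ is one if, on every $\sigma$-history along $u$, the automaton has visited a state outside $Z$ after the previous $Z$-breakpoint. By König's lemma, $w$ has finitely many $Z$-breakpoints if and only if some $\sigma$-trace $\pi$ along $w$ has $\mathrm{Inf}(\pi)\subseteq Z$.

Fix a linear order on the subsets of $S$ that extends inclusion. Suppose that $\sigma$ has a trace along $w$. Then there is a first set $Z$ with finitely many breakpoints. By minimality, $Z=\mathrm{Inf}(\pi)$ for some $\sigma$-trace $\pi$ along $w$. So $\mathrm{ref}(w)=\hat\kappa(Z)$ is the type of a $\sigma$-trace along $w$.

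Let $\beta(u)$ be the collection of all $Z$ for which $u$ is a breakpoint. Annotate each step of a history or trace with $\beta$ of the public word up to that step. Consider the following property of an annotated trace $\pi$: there is a first $Z$ that occurs in only finitely many annotations, and $\kappa(\pi)\ne\hat\kappa(Z)$. This property is ω-regular and does not depend on $\sigma$. Let $D$ be a deterministic parity automaton for it, with priorities $0,\dots,d$ on states. It accepts if the largest recurring priority is even. Let $m$ be its number of states.

*The strategy.* Let $h$ be a $\sigma$-history on which $D$ sees the priorities $p_1\cdots p_t$. Put

$$r_p(h)=\sum_{j\,:\,p_j=p}2^{-j}\quad(p\text{ even}),\qquad r_p(h)=-\,|\{j:p_j=p\}|\quad(p\text{ odd}).$$

The *rank* of $h$ is $(r_d(h),\dots,r_0(h))$, ordered lexicographically. Among the $\sigma$-histories along $u$ that end in process state $q$ and $D$-state $s$, if there are any, choose one of maximal rank and call it $\mathrm{rep}(u,q,s)$.

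The strategy $\sigma'$ keeps the state $s$ of $D$ as its memory and plays $\sigma(\mathrm{rep}(u,q,s))$. It is $m$-narrow, because $\beta$ and $\mathrm{rep}$ involve no other private information. Any step that can follow a $\sigma'$-history can also follow its representative under $\sigma$, and it leads to the same pair of states. By induction, all representatives that $\sigma'$ needs exist. This proves (a), and the first claim of (b) follows by König's lemma.

*Correctness.* It remains to show that if $D$ accepts a $\sigma'$-trace $\pi$ along $w$, then it accepts a $\sigma$-trace along $w$. Indeed, if all $\sigma$-traces along $w$ have type $v$, then $\mathrm{ref}(w)=v$, and $D$ accepts exactly the traces along $w$ whose type differs from $v$.

Let $p$ be the largest recurring priority on $\pi$, which is even. Let $h_t$ be the representative of the prefix of $\pi$ of length $t$. Appending step $t+1$ of $\pi$ to $h_t$ gives a candidate for $h_{t+1}$. It changes only the rank component for the priority of that step. Hence $(r_d(h_t),\dots,r_p(h_t))$ is eventually non-decreasing, and it increases infinitely often.

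Let $k\ge p$ be the largest index such that $r_k(h_t)$ is not eventually constant. Then $r_k(h_t)$ is eventually non-decreasing and increases infinitely often. Non-positive integers cannot do this, so $k$ is even.

By compactness, a subsequence of $(h_t)$ converges to a $\sigma$-trace $\pi^*$ along $w$. For $k'>k$, the value $r_{k'}(h_t)$ determines the number of occurrences of $k'$ on $h_t$. It is eventually constant, so $k'$ occurs finitely often on $\pi^*$.

Let $\rho$ be the sum of $2^{-j}$ over the steps $j$ of $\pi^*$ with priority $k$. Then $r_k(h_t)$ converges to $\rho$, and $r_k(h_t)<\rho$ for all large $t$. If $k$ occurred only finitely often on $\pi^*$, then late members of the subsequence would contain all these occurrences and satisfy $r_k(h_t)\ge\rho$. So $k$ is the largest recurring priority on $\pi^*$, and $D$ accepts $\pi^*$. ∎

We combine the lemma with the decidability of synthesis under nested observations.

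**Fact** ([7]; see also [11, 19]). *Suppose that in each round two players choose outputs, and then the environment chooses an input $(a,b,c)$, all from finite alphabets. The first player observes $a$ and the second observes $(a,b)$. It is decidable whether they can jointly enforce a given ω-regular condition on inputs and outputs. If they can, finite-state strategies that do so can be computed.*

**Theorem 2.** *Let $R\subseteq T_1\times\dots\times T_n$ have at most one coordinate that is not flat. Then $\mathrm{Synth}(R)$ is decidable, and a finite-state solution can be computed whenever a solution exists.*

*Proof.* Let coordinates $1,\dots,n-1$ be flat. For $i<n$, partition $T_i$ into classes such that every nonempty, non-full $i$-line is a class. Let $\kappa_i(\pi)$ be the class of $\tau_i(\pi)$, and let $m_i$ be given by Lemma 1.

We claim that a solution remains a solution when $\sigma_i$ is replaced by the strategy $\sigma_i'$ of the lemma. The invariant is preserved by (a). Consider an execution of the new strategies along $w$, and let $\Lambda$ be the $i$-line determined by the types of the other processes. By (b), $\sigma_i$ has a trace along $w$. Since we started from a solution, all such traces have types in $\Lambda$. So $\Lambda$ is full or a single class. In the second case, (b) shows that all $\sigma_i'$-traces along $w$ have types in $\Lambda$. This proves the claim.

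Applying the claim for $i=1,\dots,n-1$ in turn, we may restrict the search to solutions in which these $\sigma_i$ are $m_i$-narrow. We now use the Fact. The environment supplies a public letter and a state for each process. The first player, the *coordinator*, observes the letter and outputs tables for $P_1,\dots,P_{n-1}$. The second player observes the letter and the state of $P_n$, and outputs the control of $P_n$.

The winning condition says that each prefix respecting all transition relations ends in $I$, and that a play respecting them forever has its types in $R$. This condition is ω-regular. Winning strategies correspond exactly to solutions of the restricted form. If the coordinator is finite-state, each $P_i$ with $i<n$ can run its own copy of it. ∎

The theorem does not require that executions can always be continued. Local *safety* assumptions are therefore harmless: add an automaton for the assumption to the process, and delete the transitions that violate it.

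### 4.2 Undecidability for the Remaining Relations

Types can compare only a bounded amount of private information per execution. They can, however, detect a mistake that is provoked infinitely often. For a correct solution, there must thus be a finite history after which the mistake can no longer be provoked. We move to such a history and repeat the argument, without disturbing what has been achieved. This yields arbitrarily many alternative histories along one public word, each of which is forced to check one cell of a Turing machine.

**Machines.** Let $M$ be a deterministic Turing machine with a one-way infinite tape, started on the empty tape. It never writes the blank $\sqcup$ and never moves off the left end. We write its state into the scanned cell, and let $\Gamma$ be the resulting alphabet, including $\sqcup$. The configurations are blank-free words $x^0,x^1,\dots$ with $|x^0|=1$ and $|x^r|\le|x^{r+1}|\le|x^r|+1$. Padding words with blanks on both sides, we have

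$$x^{r+1}_c=F(x^r_{c-1},x^r_c,x^r_{c+1})\qquad(c\ge1)$$

for a function $F$ computable from $M$. A symbol is *halting* if it contains the halting state. We say that $M$ *loops* if it runs forever in bounded space.

We construct two non-communicating processes from $M$. There are two variants, I and II, which differ in a single rule.

**Sweeps.** The public letters are $\mathsf{skip}$, the two *events* $\mathsf{test}$ and $\mathsf{drop}$, and $\mathsf{check}_\gamma$ for $\gamma\in\Gamma$. A control consists of a proposed symbol from $\Gamma$ and a claim bit.

In each round, a process privately *announces* a symbol, which is determined by its state and control. Its rounds are grouped into *sweeps*. A sweep ends with a round in which the process announces $\sqcup$ or an event occurs. The first sweep, and each sweep that directly follows an event, is *fresh*. The *position* of a round is its index $1,2,\dots$ within the sweep. Process $P_1$ *owns* the odd numbers and $P_2$ owns the even numbers.

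**Claims.** A process is *asleep*, *awake* or *dead*, and it starts asleep. An awake process *claims* the current position if it owns the position, sets its claim bit, and has not yet claimed in this sweep. The announced symbol is defined as follows.

- In a fresh sweep, the process announces $x^0$ and then $\sqcup$.
- In any other sweep, a process that claims announces its *prediction*. If it claimed position $c$ in the preceding sweep, and announced the word $y$ there, the prediction is $F(y_{c-1},y_c,y_{c+1})$. If it claimed nothing there, the prediction is $\sqcup$.
- In all other cases, the process announces its proposal. This includes asleep and dead processes.

In a given round, a process that is not dead is

- *below* if it is asleep or claimed earlier in the sweep,
- *at* if it claims in this round, and
- *above* otherwise.

**Events.** Events act on a process that is not dead as follows.

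| | below | at | above, owns the position | above, does not own it |
|---|---|---|---|---|
| $\mathsf{test}$ | no effect | is *marked* | dies | dies |
| $\mathsf{drop}$ | no effect | dies | is *shifted* | I: is *reset*; II: dies |

In addition, the environment may reset any process that is not dead after an event. This choice is the only private input. A reset makes the process awake. The *color* of a round is 3 if the process is reset. Otherwise it is 2 if the process is shifted, 1 if it is marked, and 0 in all other cases.

**Sinks.** Each process has a *quiet* sink of color 0 and a *loud* sink, which has color 1 for $P_1$ and color 3 for $P_2$. Two rules take precedence over those above.

- A process that announces a halting symbol enters its loud sink.
- Otherwise, $\mathsf{check}_\gamma$ sends the process to a sink. For $P_1$ this is the loud sink exactly if it announces $\gamma$. For $P_2$ it is the loud sink exactly if it does not announce $\gamma$.

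These rules need only finitely many states. A process stores its mode, its color, the parity of the position, a few flags, and a bounded number of symbols.

The *limit* of a trace is its largest recurring color. The *outcome* of an execution is the pair of limits. Define

$$\begin{aligned}
\mathit{Good}_{\mathrm{II}}&=\{(0,0),(0,1),(1,0),(0,3),(3,0)\}, & \mathit{Bad}_{\mathrm{II}}&=\{(1,3),(3,1),(2,0),(0,2)\},\\
\mathit{Good}_{\mathrm{I}}&=\mathit{Good}_{\mathrm{II}}\cup\{(3,3)\}, & \mathit{Bad}_{\mathrm{I}}&=\{(1,3),(3,1),(2,3),(3,2)\}.
\end{aligned}$$

**Lemma 2.** *If $M$ loops, then in each variant $v$ there are finite-state strategies all of whose outcomes lie in $\mathit{Good}_v$.*

*Proof.* Choose an even number $N$ with $|x^r|+1\le N$ for all $r$. Both processes propose $x^0\sqcup x^1\sqcup\cdots$ and start over after each event. Process $P_i$ also keeps a *seat* $p$. The seat is $0$ while the process is asleep, decreases by 2 when it is shifted, and becomes $N+i$ when it is reset. The process sets its claim bit at position $p$.

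The seat changes only at events. Suppose that a process claims $p$ in a sweep that is not fresh. Either it claimed $p$ in the preceding sweep, or that sweep was shorter than $p$. In both cases the prediction is correct. So both processes announce the proposed sequence, which contains no halting symbol.

At position $c$, a process that is not dead is below, at or above according as $p<c$, $p=c$ or $p>c$. A shift at position $c$ requires $p>c$ and $p\equiv c\pmod 2$, so it leaves $p\ge c$. In particular, the strategies are finite-state.

If a check occurs, the outcome is $(1,0)$ or $(0,3)$. If there is no check and only finitely many events occur, it is $(0,0)$. Otherwise, let $c$ be the least position with infinitely many events, and consider a suffix without events at smaller positions. In this suffix the condition $p\ge c$ is preserved. Call a process *active* if it never dies and eventually has $p\ge c$. A process that is not active has limit 0.

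*Case 1: there are finitely many drops at position $c$.* Once these have passed, the condition $p>c$ is preserved too, and it leads to death at the next test at $c$. So an active process eventually has $p=c$ forever. It is the owner of $c$ and has limit 1. The outcome is $(0,0)$, $(1,0)$ or $(0,1)$.

*Case 2: there are infinitely many drops at position $c$.* If the owner of $c$ is active, it is shifted by almost all of them. Only resets increase the seat, so its limit is 3. If the other process is active, it is above at almost all of these drops. In variant I its limit is then 3, and in variant II this is impossible. Again the outcome lies in $\mathit{Good}_v$. ∎

**Lemma 3.** *If $M$ halts, then in each variant $v$ every pair of strategies has an outcome in $\mathit{Bad}_v$.*

*Proof.* Suppose that $\sigma_1,\sigma_2$ have no such outcome. All histories below follow these strategies.

*Agreement.* Let $u$ be a public word without checks. We show by induction on $u$ that no history along $u$ is in a sink, and that all histories along $u$, of either process, announce the same non-halting symbol next.

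Take histories of $P_1$ and $P_2$ along $u$ that are not in sinks, and let them announce $\gamma_1$ and $\gamma_2$. If $\gamma_1\neq\gamma_2$, or if both are halting, then $\mathsf{check}_{\gamma_1}$ gives the outcome $(1,3)$. So the symbols are equal and not halting, and only a check can lead to a sink in the next round. Since both processes have histories along every word, the claim follows.

From now on, public words contain no checks. Announced symbols, sweeps and positions then depend only on the public word.

*Chains.* A *chain* is a tuple $H=(h_0,\dots,h_k)$, with $k\ge1$, of histories along a common public word. We require that $h_c$ is a history of the owner of $c$, that no $h_c$ is dead, that $h_0$ is asleep, and that $h_1$ is awake. An *extension* of $H$ is a chain obtained by appending zero or more rounds in which no $h_c$ is reset. We keep the names $h_c$ for the extended histories.

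A chain is *aligned* if its public word ends with an event and the following holds for $1\le c<k$:

> $(\ast_c)$ In every extension whose next round has position $c$, the history $h_c$ is at and the history $h_{c+1}$ is above in that round.

An extension of an aligned chain is aligned if it ends with an event.

We construct aligned chains for all $k$. For $k=1$, take the one-letter word $\mathsf{test}$, reset $P_1$, and leave $P_2$ asleep. Now let $H=(h_0,\dots,h_k)$ be aligned.

*Step 1 (variant II only).* As long as there is an extension that shifts $h_k$ in its last appended round, replace $H$ by that extension. If this went on forever, $h_k$ would grow into a trace with limit 2. Along the same public word, the other process has a trace that stays asleep. The outcome would be $(2,0)$ or $(0,2)$. So we reach an aligned chain none of whose extensions shifts $h_k$.

*Step 2.* Let $g$ be a copy of $h_{k-1}$, which is a history of the process that does not own $k$. A *strike* consists of an extension of $H$ that marks or shifts $h_k$ in its last appended round, together with a continuation of $g$ along the same public word that is not dead. Resets of $g$ are allowed.

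The last round of a strike is an event that $g$ survives, so we can choose to reset $g$ in that round. As long as a strike exists, replace $(H,g)$ by a strike that ends with such a reset.

If this went on forever, $g$ would have limit 3. The limit of $h_k$ would be 1 or 2, and in variant II it would be 1 by Step 1. This is a bad outcome. So we reach a pair $(H,g)$ without strikes, where $H$ is still aligned. Put $h_{k+1}=g$.

*Step 3.* We show that $(h_0,\dots,h_{k+1})$ is aligned. The conditions $(\ast_c)$ for $c<k$ are inherited. For $(\ast_k)$, consider an extension whose next round has position $k$. The current sweep began within the appended part, because the chain ends with an event.

Each $h_c$ with $1\le c<k$ has claimed in this sweep by $(\ast_c)$, and $h_0$ is asleep. So $h_0,\dots,h_{k-1}$ are below, and an event in this round need not affect them. The history $h_k$ is not below. For $k=1$ this holds because $h_1$ is awake, and for $k>1$ because it was above in the previous round, by $(\ast_{k-1})$.

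Suppose that $h_k$ is above. Then $\mathsf{drop}$ yields an extension of $H$ that shifts $h_k$. In variant II this contradicts Step 1. In variant I, $g$ survives because it does not own the position, so we have a strike. Hence $h_k$ is at.

Suppose that $g$ is not above. Since it does not own the position, it is below. Then $\mathsf{test}$ marks $h_k$ and $g$ survives, which is again a strike. This proves $(\ast_k)$.

*Simulation.* Let $x^T$ be the halting configuration. Take an aligned chain with $k\ge|x^T|+2$ and extend it by $\mathsf{skip}$ forever. Number the new sweeps from 0. We show that sweep $r$ is $x^r\sqcup$ for all $r\le T$. Sweep 0 is fresh, so the claim holds for $r=0$.

Suppose that it holds for some $r<T$, and put $\ell=|x^r|+1$. If sweep $r+1$ reaches a position $c\le\ell$, then $h_c$ claims $c$ in both sweeps, by $(\ast_c)$. It therefore announces $x^{r+1}_c$. If $|x^{r+1}|=\ell-1$, this finishes the step.

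Otherwise the sweep reaches position $\ell+1$. By $(\ast_\ell)$, the history $h_{\ell+1}$ was above in the last round of sweep $r$, so it claimed nothing in that sweep. By $(\ast_{\ell+1})$ it claims now, and it announces $\sqcup$.

Thus sweep $T$ contains a halting symbol, which contradicts Agreement. ∎

The two variants together cover all remaining relations.

**Lemma 4.** *If $R\subseteq T_1\times T_2$ has no flat coordinate, there are a variant $v$ and maps $\lambda_i:\{0,1,2,3\}\to T_i$ such that $\lambda_1\times\lambda_2$ sends $\mathit{Good}_v$ into $R$ and $\mathit{Bad}_v$ into its complement.*

*Proof.* We write maps as lists of values. Two distinct non-full rows intersect. So there are $s,s',t,t',t''$ with

$$(s,t),\ (s',t),\ (s,t')\in R\qquad\text{and}\qquad(s',t'),\ (s,t'')\notin R.$$

If $(s'',t)\notin R$ for some $s''$, take variant II with $\lambda_1=(s,s',s'',s')$ and $\lambda_2=(t,t',t'',t')$.

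Otherwise the column of $t$ is full. The same argument with rows and columns exchanged gives either suitable maps for variant II or an element $e$ with a full row. In the latter case, take variant I with $\lambda_1=(e,s',s',s)$ and $\lambda_2=(t,t'',t'',t')$. ∎

**Theorem 3.** *For two non-communicating processes and the trivial invariant, the existence of a solution and the existence of a finite-state solution are both undecidable*

1. *for every $R$ without a flat coordinate, and*
2. *for formula (1) with state predicates $a_i,g_i\subseteq Q_i$.*

*Proof.* Item 1: Take the variant given by Lemma 4, and let the type of a trace of $P_i$ be $\lambda_i$ of its limit.

Item 2: Take variant I. Let $a_i$ say that the color is not 0, and let $g_i$ say that it is 3. Then (1) holds on $\mathit{Good}_{\mathrm I}$ and fails on $\mathit{Bad}_{\mathrm I}$.

In both cases, Lemma 2 gives a finite-state solution if $M$ loops, and Lemma 3 excludes all solutions if $M$ halts. No decidable set separates looping from halting machines. Indeed, the machines that output 0 and those that output 1 are recursively inseparable, and a machine can be made to idle forever in place of giving the output 1. ∎

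Since solutions of a given size can be enumerated and verified, there is no computable bound on the memory needed in these cases. For more processes we obtain the following.

**Corollary 1.** *Fix $k_1,\dots,k_n$. Synthesis with public communication is decidable for all Boolean combinations of $k_i$ local ω-regular properties of each $P_i$ if and only if at most one $k_i$ exceeds 1.*

*Proof.* A coordinate with at most two types is flat, so Theorem 2 gives one direction. For the other, add trivial processes to the instances of Theorem 3, Item 2. ∎

## 5 Decidability of AGS

### 5.1 Processes That Run in Rounds

We now consider two processes that are *non-blocking*: every finite execution can be continued, whatever controls are chosen. An instance of $\mathrm{AGS}(R)$ consists of such processes, type functions, an invariant $I$, and an ω-regular property $L_i$ of the traces of each $P_i$. The specification of $P_i$ is

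$$\Phi_i=\Box I\wedge L_i\wedge R(\tau_1,\tau_2).$$

As in [3, 5], we ask for strategies $\sigma_1,\sigma_2$ such that

- (i) $\Phi_2\to\Phi_1$ holds when $P_1$ follows $\sigma_1$ and the controls of $P_2$ are arbitrary,
- (ii) $\Phi_1\to\Phi_2$ holds when $P_2$ follows $\sigma_2$ and the controls of $P_1$ are arbitrary, and
- (iii) $\Phi_1\wedge\Phi_2$ holds when both follow their strategies.

**Theorem 4.** *If any two rows of $R$ are equal or disjoint, then $\mathrm{AGS}(R)$ is decidable, and a finite-state solution can be computed whenever a solution exists. Otherwise it is undecidable, for finite-state and for arbitrary strategies.*

*Proof.* Suppose first that two distinct rows intersect. Then there are $(s,t),(s',t),(s,t')\in R$ with $(s',t')\notin R$. Take variant II and the trivial invariant. Give traces with limit 0 the types $s$ and $t$, respectively, and all other traces the types $s'$ and $t'$. Let $L_i$ say that the limit is not 2.

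Then $\Phi_1\wedge\Phi_2$ holds on $\mathit{Good}_{\mathrm{II}}$ and fails on $\mathit{Bad}_{\mathrm{II}}$. If $M$ halts, (iii) cannot be met. If $M$ loops, the strategies of Lemma 2 meet (iii). As the processes do not communicate, all their traces satisfy $L_i$, which gives (i) and (ii). Undecidability follows as in Theorem 3.

Now suppose that any two rows are equal or disjoint. Let $K_1$ consist of the traces of $P_1$ that satisfy $\Phi_2\to\Phi_1$ together with every trace of $P_2$, under arbitrary controls, along the same public word. This set is the complement of a projection of an ω-regular set, so it is ω-regular. Condition (i) says that all $\sigma_1$-traces lie in $K_1$. Define $K_2$ symmetrically. The rest of the proof works for arbitrary ω-regular $K_1,K_2$.

Let $(\sigma_1,\sigma_2)$ be a solution. We make $\sigma_1$ narrow. Some care is needed, since $K_1$ must also hold along public words that $\sigma_2$ never permits. We therefore add a bit to each letter, which $P_1$ and $\sigma_1$ ignore, and define a type function $\kappa$ as follows.

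- If $\pi\notin K_1$, then $\kappa(\pi)=\bot$.
- If $\pi\in K_1$ and some bit is 0, then $\kappa(\pi)=\top$.
- Otherwise, $\kappa(\pi)$ is the row of $\tau_1(\pi)$ if $\pi\in L_1$, and $\bot$ if not.

Apply Lemma 1. Run the resulting strategy with the bit that says whether $\sigma_2$ has a history along the current public word. This bit depends only on the public word, so we obtain an $m$-narrow strategy $\sigma_1'$ for $P_1$, with $m$ computable from the instance.

Along any $w$, all $\sigma_1$-traces have the same $\kappa$-value, and it is not $\bot$. This is clear if some bit is 0. If all bits are 1, then $\sigma_2$ has a trace $\pi_2$ along $w$, by König's lemma. All $\sigma_1$-traces along $w$ then lie in $L_1$, and their rows contain $\tau_2(\pi_2)$, so these rows coincide.

By Lemma 1(b), the $\sigma_1'$-traces along $w$ have that same value. This preserves (i), and also the parts $L_1$, $L_2$ and $R$ of (iii). The invariant is preserved by Lemma 1(a), because the processes are non-blocking. Condition (ii) does not involve $\sigma_1$.

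Finally, we apply the Fact as in Theorem 2. The winning condition requires $K_1$ if the states of $P_1$ follow the coordinator's tables, $K_2$ if the states of $P_2$ follow its controls, and $\Phi_1\wedge\Phi_2$ if both do. ∎

### 5.2 Interleaved Programs

In the model of [3], process $P_i$ modifies a finite set $X_i$ of finite-domain variables. It also observes variables $O_i\subseteq X_{3-i}$ and reads inputs, some of which are controllable. A transition function computes the new values of $X_i$. A fair scheduler decides which process takes the next step, and a process reads and writes only in its own steps. A *refinement* adds finitely many local variables and computes the controllable inputs from what the process reads. The *shared* variables are $V=(X_1\cap X_2)\cup O_1\cup O_2$.

We assume that the inputs of the two processes are disjoint. We also assume that *context switches are visible*: there is a shared variable $\mathtt{last}$, initially 0, which every step of $P_i$ sets to $i$. A process still does not see how many steps the other one takes, nor the intermediate values that it writes.

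The *local trace* of $P_i$ is the sequence of its own steps, with the values read and written. The functions $\tau_i$ and the properties $L_i$ now refer to local traces, and $I$ refers to $X_1\cup X_2$.

**Theorem 5.** *For two interleaved processes with disjoint inputs and visible context switches, the existence of refinements solving $\mathrm{Synth}(R)$ is decidable exactly if $R$ has a flat coordinate. For $\mathrm{AGS}(R)$, it is decidable exactly if any two rows of $R$ are equal or disjoint. Formula (1) is undecidable in this model as well.*

*Proof.* *Undecidability.* We simulate the processes of Section 4.2 by taking turns. A shared variable holds the current phase, and a process scheduled out of turn only updates $\mathtt{last}$. A round has four phases.

1. $P_1$ stores its control in a local variable.
2. $P_2$ does the same.
3. $P_1$ reads the public letter and its private bit from its inputs, copies the letter to a shared variable, and updates its state.
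4. $P_2$ reads the letter and its own private bit, and updates its state.

Finite-state strategies yield refinements with the same outcomes under all fair schedulers. Conversely, refinements yield strategies when we fix the schedule $1,2,1,2,\dots$ and the values of unused inputs. So the reductions of Theorems 3 and 4 apply.

*Decidability.* For AGS, take the fair executions of the unrefined program that violate $\Phi_{3-i}\to\Phi_i$, and erase the steps of $P_{3-i}$. Let $K_i$ be the complement of the resulting ω-regular set. Conditions (i) and (ii) say that each refined $P_i$ has all its local traces in $K_i$, however the shared variables are changed at context switches.

Equip $P_i$ with a deterministic automaton on its local trace whose recurring states determine $\tau_i$ and, for AGS, membership in $L_i$ and $K_i$. A *context* is a maximal block of consecutive steps of one process. Fair executions consist of infinitely many finite contexts. We turn each context into one round, whose public letter is the valuation of $V$ at its end.

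A state of the new process $\hat P_i$ consists of a valuation of $X_i\cup O_i$, a state of the automaton, and the set of automaton states visited in the last round. A *result* is a state of $\hat P_i$ that a nonempty sequence of steps of $P_i$ can produce from the current state. A set of results is *enforceable* if $P_i$ can resolve its controllable inputs so that the result lies in the set, for all other inputs and all lengths of the context. This is a finite safety game. So enforceability is decidable and is witnessed by a finite-memory strategy.

The controls of $\hat P_i$ are sets of states. A control that is not an enforceable set of results is treated as the set of all results. There are two kinds of transitions.

- If $\mathtt{last}\ne i$, then $\hat P_i$ may move to any result in the chosen set. The letter is the $V$-part of that result.
- If $\mathtt{last}\ne 3-i$, then $\hat P_i$ accepts any letter with $\mathtt{last}=3-i$. It copies the letter into its state and records that no automaton states were visited.

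These processes are non-blocking, and the types and local properties can be read off their traces.

A refinement of $P_i$ yields a strategy of $\hat P_i$. The strategy maintains one history of the refinement that matches the rounds so far, and chooses the set of all results that the refinement can produce from it. Conversely, a finite-state strategy of $\hat P_i$ yields a refinement, which plays the safety strategy for the chosen set within each context. The refinement detects a new context from $\mathtt{last}$. At that point it knows how its previous context ended, and it reads how the other process's context ended.

In both directions, each history or trace of the new object corresponds to one of the old object. It has the same public word, the same states at the ends of contexts, and, for traces, the same recurring automaton states. A context can be ended after any step, so it suffices to check $I$ at the ends of contexts. Hence solutions translate in both directions. Theorem 2 and the procedure in the proof of Theorem 4 complete the proof. ∎

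Taking $R=T_1\times T_2$ gives a decidable case of the kind sought in [3].

**Corollary 2.** *For two interleaved processes with disjoint inputs and visible context switches, AGS under partial information is decidable when each specification is the conjunction of a common global invariant and an LTL property of the process's local trace.*

## 6 Related Work

**Distributed synthesis.** Pnueli and Rosner [19] proved undecidability for global specifications, and Finkbeiner and Schewe [7] characterized the decidable architectures. Undecidability persists for small fragments of temporal logic [6, 20], with formulas that relate different processes under temporal operators. Decidability can be recovered when information is hierarchical in a weaker sense [2]. Bollig et al. [4] classify the ω-regular message adversaries that deliver at least one message per round between two processes. We classify the form of the specification, and our processes may keep incomparable information forever.

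**Local specifications.** The closest work is that of Madhusudan and Thiagarajan [12] and of Fridman and Puchala [8], who determine the decidable architectures for conjunctions of local properties. The purely conjunctive case of Theorem 2 is close to their results, and we do not claim it as new. Muscholl and Walukiewicz [17] treat conjunctions under causal memory, where synchronizing processes learn each other's past. To our knowledge, neither the undecidability of (1) nor a classification of Boolean combinations was known.

**Contracts.** Majumdar et al. [14] negotiate safety contracts between components, in a procedure that is sound but incomplete. Anand, Nayak and Schmuck [1] give a terminating and complete negotiation for two parity objectives on a common game graph. Theorem 3 rules out such a procedure for private states and specifications of the form (1).

**Techniques.** The coordinator follows the common-information approach to decentralized control [18]. Mahajan [13] showed that private histories can be discarded in stochastic control problems with a similar product structure. Lemma 1 uses breakpoints [15] and a parity version of the lexicographic choice of runs known from Büchi automata [10, 16]. Representatives are also used in [4], where they are chosen by a progress measure of a winning strategy. In Lemma 1 a single choice must work for every public word, including when the strategy wins along some words and loses along others. The seats in Lemma 2 behave like a latest appearance record [9].

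## 7 Conclusion

For two processes with local variables and public communication, we have determined exactly which Boolean combinations of local ω-regular properties admit automatic synthesis. Liveness assumptions about hidden variables cause undecidability, already for GR(1) and without communication. In the flat cases, one process can forget almost all of its private past, which yields an algorithm and finite-state solutions. The same arguments classify AGS with a common combination and local requirements, and they apply to interleaved programs with private inputs and visible context switches.

For three or more processes, Theorem 2 and Corollary 1 do not classify every individual relation. That classification remains open, as does the exact complexity of the decidable cases.
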